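# Fully Dynamic Minimum Spanning Trees with Vertex-Failure Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We maintain an undirected $n$-vertex graph with edge costs under edge insertions and deletions, and answer exact queries about the minimum spanning forest that would remain if a set of at most $d$ vertices were removed. The bound $d$ is chosen in advance, and the set is part of the query. Updates and bottleneck queries (which include connectivity) take $O(d^6\,\mathrm{polylog}\,n)$ expected amortized time, regardless of vertex degrees. Reporting the cost of the forest takes $O(d2^d\,\mathrm{polylog}\,n)$ additional time. Answers are always correct. As an application, a local search for Steiner trees can price the elimination of any constant number of Steiner vertices in polylogarithmic expected amortized time while its solution changes.

## 1 Introduction

In the *vertex-failure problem for minimum spanning trees*, we are given a simple undirected graph $G=(V,E)$ with edge costs and an integer $d\ge1$. We must answer questions about the minimum spanning forest $\mathrm{MSF}(G-F)$ for sets $F$ of at most $d$ vertices. A *cost query* asks for the cost of this forest and its number of edges, which determines the number of components of $G-F$. A *bottleneck query* names two more vertices $x$ and $y$, and asks for the heaviest edge on the path between them in the forest, or for a report that they are disconnected. In the *fully dynamic* version, queries are interleaved with edge insertions and deletions.

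The problem is central to local search for Steiner trees, where a cost query prices the elimination of a set of Steiner vertices. Uchoa and Werneck [18] price all single eliminations in $O(m\log n)$ time, with $n=|V|$ and $m=|E|$. They point out that their structures cannot be repaired efficiently after a move, so parts of the solution are frozen until the next pass. A general dynamic MSF algorithm [10] can perform moves. However, it prices the removal of a vertex by deleting its edges one at a time, and there may be $\Omega(n)$ of them.

Earlier work on vertex failures deals mostly with a fixed graph. All single failures can be processed together [4, 5], in $O(m\,\alpha(m,n))$ time [16]. For several failures, there are efficient oracles for pairwise connectivity [2, 7, 13, 14] and for deciding whether $G-F$ is connected [11]. These support neither costs nor edge updates. Under updates, connectivity after one failure can be derived from dynamic biconnectivity [10]. We know of no earlier subpolynomial bound for cost or bottleneck queries under edge updates, even for $d=1$.

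This paper gives polylogarithmic bounds for every constant $d$. Let $\tilde O$ hide a fixed power of $\log n$. Section 3 supports updates and bottleneck queries in $\tilde O(d^6)$ expected amortized time, after $\tilde O(d^6(n+m))$ expected preprocessing. Section 4 adds cost queries, each taking $\tilde O(d2^d)$ further time. A known reduction shows that the exponential term is conditionally necessary. Section 5 applies the results to local search. Our contribution is theoretical: the hidden factors are large, and we have not implemented the structure.

We keep $O(\log n)$ nested subgraphs, each serving the vertices named in a window of recent operations. Such hierarchies appear in Eppstein's offline MST algorithm [8], and Chen et al. [3] develop online versions for other problems. The usual obstacle online is that one change to a level causes several changes to the next, so the overheads multiply. Our main idea is to protect a random set of vertices from failure, and to enlarge this set slightly at each level. With high probability, every level then makes exactly the choices it would have made with access to the whole graph, and the overheads only add up.

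Section 2 develops the necessary tools, several of which adapt known ideas. Lemma 2.3 is an analogue of the sampling lemma of Karger, Klein, and Tarjan [12]. Lemma 2.4 uses the kind of boosting with which Goemans and Vondrák [9] cover the MSTs of random subgraphs. Sampling vertices to obtain fault tolerance is standard (see [6]). We take from Parter, Petruschka, and Pettie [17] the use of $d+1$ colors, one of which avoids all failures.

## 2 Light Paths

We assume $V=\{1,\dots,n\}$ and $d<n$, and that costs can be added, subtracted, and compared in constant time. Edges are ordered by cost, with ties broken by insertion time; *lighter* and *heavier* refer to this order. An edge that is deleted and inserted again counts as a new edge. Auxiliary graphs may have parallel edges.

The *tree path* between two vertices of a graph $J$ is their path in $\mathrm{MSF}(J)$. Its heaviest edge is their *bottleneck*. An edge lies outside $\mathrm{MSF}(J)$ exactly when it is the heaviest on some cycle. Therefore,

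$$\text{if } J'\subseteq J,\text{ every edge of }\mathrm{MSF}(J)\text{ that lies in }J'\text{ belongs to }\mathrm{MSF}(J').\tag{2.1}$$

**2.1 Links.** Let $K$ be a set of vertices of $G$, called *anchors*. A *link* of $(G,K)$ is a simple path between two distinct anchors with no anchor in its interior. Given a set $A\subseteq V$, a link with ends $x$ and $y$ is *$A$-light* if it is contained in

$$\mathrm{MSF}\big(G-(K\setminus(A\cup\{x,y\}))\big).$$

In other words, it is a tree path when all anchors fail except its own ends and those in $A$. This condition does not depend on whether $x$ and $y$ belong to $A$. An $A$-light link is *$A$-active* if both of them do.

Let $\mathrm{Light}(G,K,A)$ be the union of the $A$-light links, and $\mathrm{Act}(G,K,A)$ the union of the $A$-active links. The latter is a forest: it is the union of the tree paths of $G-(K\setminus A)$ between vertices of $K\cap A$.

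**Lemma 2.1.** *Let $K\subseteq K'$ and $A'\subseteq A$, and let $G'$ be a spanning subgraph of $G$. Cut an $A$-light link of $(G,K)$ at the vertices of $K'$. Every piece that lies in $G'$ is an $A'$-light link of $(G',K')$. In particular, $\mathrm{Light}(G,K,A)\subseteq\mathrm{Light}(G,K',A')$.*

*Proof.* Let the link have ends $x,y$, and let the piece have ends $u,w$. A vertex of $K\setminus(A\cup\{x,y\})$ is not on the link, so it belongs to $K'\setminus(A'\cup\{u,w\})$. Hence $G'-(K'\setminus(A'\cup\{u,w\}))$ is a subgraph of $G-(K\setminus(A\cup\{x,y\}))$. It contains the piece, and (2.1) applies. □

**Lemma 2.2.** *Suppose $\mathrm{Act}(G,K,A)\subseteq H\subseteq G$ and $H$ contains $K$. Then any two vertices of $K\cap A$ have the same tree path in $G-(K\setminus A)$ and in $H-(K\setminus A)$, or are disconnected in both. In particular, $\mathrm{Act}(H,K,A)=\mathrm{Act}(G,K,A)$.*

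*Proof.* If they have a tree path in the larger graph, it lies in the smaller one, and is a tree path there by (2.1). Otherwise they are disconnected in both. □

**2.2 Key Paths.** Let $H$ consist of the anchors and a union of links. Every nonanchor of $H$ has degree at least two. As in the Steiner tree literature, we call a vertex *crucial* if it is an anchor or has degree at least three. Cutting $H$ at its crucial vertices partitions its edges into *key paths*.

The *skeleton* $\hat H$ has the crucial vertices of $H$ and one edge for each key path. This edge is labeled with the heaviest edge of the path, and inherits its cost and its place in the order. A cycle that uses one edge of a key path uses all of them. Thus, for $D\subseteq K$, a key path lies in $\mathrm{MSF}(H-D)$ exactly when its edge lies in $\mathrm{MSF}(\hat H-D)$. Tree paths and bottlenecks between anchors can therefore be computed in the skeleton.

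When $A$ is random, the light links have a small skeleton.

**Lemma 2.3.** *If $A$ contains each vertex independently with probability $p\in(0,1)$, the expected number of key paths of $\mathrm{Light}(G,K,A)$ is at most $4|K|/p$.*

*Proof.* Let $\Delta$ be the total degree of the anchors in $\mathrm{Light}(G,K,A)$. By (2.1), all edges of this graph between nonanchors belong to $\mathrm{MSF}(G-K)$. Replacing each anchor by one leaf per incident edge therefore yields a forest with exactly $\Delta$ leaves. So there are at most $2\Delta$ key paths, and it suffices to prove $\mathbf E[\Delta]\le2|K|/p$.

Fix an anchor $x$ and an edge $f$ incident to it. Every link through $f$ has $x$ as an end. Let $\mathcal A$ be the family of sets $A$ containing $x$ for which $f$ is on an $A$-light link. Let $\mathcal B\subseteq\mathcal A$ be the family of sets $A$ for which $f$ is on an $A$-active link.

For $A\in\mathcal A\setminus\mathcal B$, choose an $A$-light link through $f$ and let $y$ be its other end. Then $y\notin A$ and $A\cup\{y\}\in\mathcal B$. Moreover, every $(A\cup\{y\})$-active link through $f$ ends at $y$, since one ending elsewhere would be $A$-active by Lemma 2.1. Hence $A\cup\{y\}$ determines $y$, and the map $A\mapsto A\cup\{y\}$ is injective. The map multiplies probabilities by $p/(1-p)$, so

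$$\Pr[\mathcal A]\le\Pr[\mathcal B]+\frac{1-p}{p}\Pr[\mathcal B]=\frac{\Pr[\mathcal B]}{p}.$$

Whether $f$ is on a light link is independent of whether $x\in A$. It thus happens with probability $\Pr[\mathcal A]/p\le\Pr[\mathcal B]/p^2$.

Summing $\Pr[\mathcal B]$ over all pairs $(x,f)$ gives the expected total degree of the anchors in $\mathrm{Act}(G,K,A)$. This forest has average degree below two, and its nonanchors have degree at least two. The total degree of its anchors is therefore at most $2|K\cap A|$, which has expectation $2p|K|$. □

**2.3 Sampling.** Active links are easy to maintain, because they lie in a single spanning forest. We do not maintain light links directly. Instead, we show that a few sampled forests contain all links that remain light when $A$ is slightly enlarged.

Given $p\in(0,1)$ and an integer $s\ge1$, let $q=p/s$ and $r=\lceil2s/q^2\rceil$. A *sample* is a random set containing each vertex independently with probability $q$.

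**Lemma 2.4.** *Fix $G$, $K$, and $A$. Let $A^+\supseteq A$ contain each other vertex independently with probability at least $p$. Let $Y_1,\dots,Y_r$ be samples, independent of each other and of $A^+$. With probability at least $1-n^22^{-s}$,*

$$\mathrm{Light}(G,K,A^+)\subseteq\bigcup_{j=1}^r\mathrm{Act}(G,K,A\cup Y_j).$$

*Proof.* By Lemma 2.1, a link that is light for some set is $\emptyset$-light. There is at most one such link for each pair of anchors. Fix one of them, $P$, and let $\pi$ be the probability that $P$ is $(A\cup Y)$-light for a sample $Y$.

Suppose $\pi\ge1/2$. Lightness does not depend on the membership of the ends, so $P$ is $(A\cup Y_j)$-active with probability at least $q^2/2$. It is active for no $j$ with probability at most $e^{-rq^2/2}\le2^{-s}$.

Now suppose $\pi<1/2$. Since $sq\le p$, we can couple $A^+$ with independent samples $Z_1,\dots,Z_s$ so that it contains all of them. If $P$ is $A^+$-light, it is $(A\cup Z_i)$-light for every $i$ by Lemma 2.1. This has probability $\pi^s\le2^{-s}$.

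A union bound over the links completes the proof. □

## 3 Phases

We divide the operations into *epochs* and start afresh in each. If the graph has $m$ edges when an epoch begins, let $N=2^L$ be the smallest power of two that is at least $2(n+m)$. Note that $L=O(\log n)$. The epoch starts from an edgeless graph and has $N$ operations. The first $m$ insert the existing edges, which keep their order. For the analysis, an unfinished epoch is padded with queries.

An update *names* the two ends of its edge. A query names the vertices of $F$, together with $x$ and $y$ if present. Thus an operation names at most $d+2$ vertices.

Our answers will always be correct, and correct answers are unique. They reveal nothing about our random choices. We may therefore treat the sequence of operations as fixed, even if the user chooses it in response to earlier answers.

**3.1 Towers.** Set $p=1/((d+1)L)$ and $s=5L$. We use a family $\mathcal Y$ with two kinds of vertex sets. The first kind consists of $r=\tilde O(d^2)$ independent samples, as in Section 2.3. They keep the structure small.

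The second kind guarantees correctness. For each prime $h$ among the first $\lceil2d\log_2n\rceil$, and each pair of residues $a,b$ (possibly equal), we include the set of vertices congruent to $a$ or $b$ modulo $h$. If $|F|\le d$ and $x,y\notin F$, the positive integer $\prod_{v\in F}|x-v|\,|y-v|$ is less than $n^{2d}$. One of our primes does not divide it, and so

$$\text{some }Y\in\mathcal Y\text{ contains }x\text{ and }y\text{ and avoids }F.\tag{3.1}$$

Altogether, $|\mathcal Y|=\tilde O(d^3)$.

Each vertex also receives a *color* in $\{0,\dots,d\}$ and a *grade* in $\{1,\dots,L\}$, uniformly and independently. We build one *tower* per color. Within a tower, let $X_\ell$ be the set of vertices with that color and with grade at most $\ell$. These are the vertices protected at level $\ell$. Each vertex is in $X_\ell$ with probability $\ell p$.

A tower has levels $0,\dots,L$. Level $\ell$ divides the epoch into *phases* of $2^{L-\ell}$ consecutive operations, and keeps a set $K_\ell$ of anchors and a subgraph $H_\ell$ of $G$. At level 0, we have $K_0=V$ and $H_0=\hat H_0=G$. At every other level, $K_\ell$ and $H_\ell$ are emptied whenever a phase begins.

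For each operation, including queries, we first update $G$ if necessary. We then do the following for $\ell=1,\dots,L$:

1. Add the named vertices to $K_\ell$ and to $H_\ell$.
2. If the operation deletes an edge of $H_\ell$, remove it.
3. For every $Y\in\mathcal Y$, add $\mathrm{Act}(H_{\ell-1},K_\ell,X_\ell\cup Y)$ to $H_\ell$.

Since phases are nested, $K_\ell\subseteq K_{\ell-1}$ and $H_\ell\subseteq H_{\ell-1}$ after every operation. Moreover, $H_\ell$ consists of its anchors and a union of links. Indeed, Step 1 cuts links into links. The edge removed in Step 2 joins two anchors, so it belongs to no other link.

**Lemma 3.1.** *Let $\ell\ge1$, and let $F\subseteq K_\ell$ have at most $d$ vertices, none with the color of the tower. Any two vertices of $K_\ell\setminus F$ have the same tree path in $H_{\ell-1}-F$ and in $H_\ell-F$, or are disconnected in both.*

*Proof.* Take a $(V\setminus F)$-active link of $(H_{\ell-1},K_\ell)$ with ends $x,y$, and choose $Y$ by (3.1). Since $X_\ell\cup Y\subseteq V\setminus F$, Lemma 2.1 shows that the link is $(X_\ell\cup Y)$-active. Step 3 has therefore added it to $H_\ell$. Now apply Lemma 2.2 to $H_\ell\subseteq H_{\ell-1}$ with $A=V\setminus F$. □

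To answer a bottleneck query, we first run Steps 1–3 in all towers, which makes the named vertices anchors at every level. We then pick a tower whose color does not occur in $F$ and compute $\mathrm{MSF}(\hat H_L-F)$ from scratch. By Lemma 3.1, it gives the correct answer.

**3.2 Size.** Within a phase, a crucial vertex of $H_\ell$ stays crucial, since edges are removed only between anchors. A vertex of $H_\ell$ that gains an edge becomes crucial, if it was not already. The skeleton therefore changes in only four ways: a vertex is added, a key path made of new edges is added, a key path is split in two, or a key path with a single edge is deleted.

The *volume* of a phase is the number of distinct key paths that appear during it. The next lemma is the heart of the analysis: the volume per operation does not grow with the level.

**Lemma 3.2.** *At any level, a phase of $b$ operations has expected volume $O(db/p)$.*

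*Proof.* At level 0 the volume is at most $N=b$. Consider the other levels.

Let $\mathcal E$ be the event that, after every operation and for all $1\le\ell<L$,

$$\mathrm{Light}(G,K_\ell,X_{\ell+1})\subseteq\bigcup_{Y\in\mathcal Y}\mathrm{Act}(G,K_\ell,X_\ell\cup Y).\tag{3.2}$$

Both $G$ and $K_\ell$ are determined by the operations alone. Given $X_\ell$, each other vertex is in $X_{\ell+1}$ independently with probability $p/(1-\ell p)\ge p$. By Lemma 2.4, $\mathcal E$ fails with probability at most $NLn^22^{-s}\le1/N$.

Assume $\mathcal E$ holds. We claim that, after every operation and for all $\ell\ge1$ and $Y\in\mathcal Y$,

$$\mathrm{Act}(H_{\ell-1},K_\ell,X_\ell\cup Y)=\mathrm{Act}(G,K_\ell,X_\ell\cup Y).\tag{3.3}$$

This is trivial for $\ell=1$. If it holds for some $\ell<L$, Step 3 puts the right side of (3.2) in $H_\ell$. By Lemma 2.1,

$$\mathrm{Act}(G,K_{\ell+1},X_{\ell+1}\cup Y)\subseteq\mathrm{Light}(G,K_\ell,X_{\ell+1})\subseteq H_\ell.$$

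Lemma 2.2 then gives (3.3) for $\ell+1$, proving the claim.

Now fix a phase at level $\ell$. Let $K^*$ be its final set of anchors, $U$ the set of edges it inserts or deletes, and $G^*$ the spanning subgraph of edges present throughout the phase. Define

$$\Gamma=\mathrm{Light}(G^*,K^*,X_\ell)\cup U,$$

with $K^*$ as its anchors. The edges of $U$ join anchors, and $|K^*|\le(d+2)b$. By Lemma 2.3, the number $\gamma$ of key paths of $\Gamma$ has (unconditional) expectation at most $4(d+2)b/p+b$.

Under $\mathcal E$, equation (3.3) and Lemma 2.1 show that each link added in Step 3 is $X_\ell$-light in the current $(G,K_\ell)$. Cut it at the vertices of $K^*$. Each piece is either a single edge of $U$ or a path in $G^*$. In the second case it is an $X_\ell$-light link of $(G^*,K^*)$, again by Lemma 2.1. Hence $H_\ell\subseteq\Gamma$ throughout the phase. Every crucial vertex of $H_\ell$ is then crucial in $\Gamma$, so every key path of $H_\ell$ is a union of key paths of $\Gamma$.

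Key paths are only created, split, and deleted. Those that appear during the phase therefore form a laminar family of edge sets. The volume is thus at most $2\gamma$ under $\mathcal E$, and at most $2N$ in any case. Its expectation is at most $2\mathbf E[\gamma]+2$. □

**3.3 Data Structures.** We use two known tools. The first is the deterministic algorithm of Holm, de Lichtenberg, and Thorup [10], which maintains the MSF of an initially edgeless graph in polylogarithmic amortized time per edge update. Parallel edges are handled by subdivision, and new vertices by rebuilding whenever their number doubles.

The second is *top trees* [1]. They represent each tree of a forest as a hierarchy of *clusters*, which are subtrees with at most two *boundary* vertices. A cluster is either an edge or the union of two clusters sharing one vertex. Adding an edge, removing an edge, or making given vertices the boundary of the root cluster changes $O(\log n)$ clusters. Any information about a cluster that can be computed from its children in time $\tau\ge1$ is maintained in $O(\tau\log n)$ time per operation.

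Level $\ell\ge1$ works only with $\hat H_{\ell-1}$, whose changes it receives from level $\ell-1$. Because $K_\ell\subseteq K_{\ell-1}$, the edges of $H_\ell$ form a union of key paths of $H_{\ell-1}$. We call the corresponding edges of $\hat H_{\ell-1}$ *selected*. The two halves of a split edge inherit its status, and each vertex lists its selected edges. Each key path of $H_\ell$ is stored as a balanced tree on its sequence of selected edges. We can split the path, replace an edge by its halves, and find the heaviest label in logarithmic time.

For each $Y\in\mathcal Y$, we maintain the MSF of

$$\hat H_{\ell-1}-\big(K_\ell\setminus(X_\ell\cup Y)\big)$$

and keep a copy in top trees, with the remaining anchors *marked*. When a vertex becomes an anchor, we either mark it or delete its edges, depending on $Y$.

Step 3 must find the unselected forest edges that have marked vertices on both sides. Each cluster records whether it has a marked nonboundary vertex. For each of the at most four ways of marking its boundary, it also records an unselected edge that separates two of its marked vertices, if there is one. This takes constant time to compute: within one child, the shared vertex counts as marked if it or any vertex of the other child is marked. We keep a list of the trees whose root cluster, under the true marks, reports an edge. We select reported edges until none is left.

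To update $\hat H_\ell$, we split the old key paths at the vertices that became crucial, remove the deleted edge if necessary, and group the newly selected edges into key paths. We then pass these changes to level $\ell+1$. When a phase begins, all structures of its level are rebuilt by inserting the current edges of $\hat H_{\ell-1}$.

**Theorem 3.1.** *Starting from a graph with $n$ vertices and $m$ edges, any sequence of $t$ edge updates and bottleneck queries with at most $d$ failed vertices can be processed online in $\tilde O(d^6(n+m+t))$ expected time. All answers are correct.*

*Proof.* Correctness follows from Lemma 3.1, which holds for all random choices.

Consider a phase of level $\ell-1$ with $b$ operations and volume $z$. It contains two phases of level $\ell$. In each, an edge of $\hat H_{\ell-1}$ is selected at most once. It also enters and leaves each of the $|\mathcal Y|$ graphs at most once, because $K_\ell$ only grows. Level $\ell$ therefore spends $\tilde O(|\mathcal Y|(z+db))$ time, which is $\tilde O(d^5b)$ in expectation by Lemma 3.2. The same lemma bounds the expected time of the final MSF computation of a query by $\tilde O(d^2)$.

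Summing over phases, levels, and towers gives $\tilde O(d^6N)$ per epoch. This also covers generating $\mathcal Y$. At least half the operations of a completed epoch come from the user, and the last epoch has $N=O(n+m+t)$. □

## 4 Costs

The skeletons preserve paths between anchors, but discard most of the spanning forest. We now account for the discarded cost. As in the vertex-cut oracles of [11], a query may spend time exponential in $|F|$; we use it to look up every subset of $F$ in a table.

**4.1 Anchored Forests.** Let $J$ be a graph with anchors $K$, and let $F\subseteq K$. Let $\varphi(J,F)$ be the cost of $\mathrm{MSF}(J-F)$. Let $\psi(J,K,F)$ be the cost of the MSF obtained when, in addition, the vertices of $K\setminus F$ are merged into a single *root*.

Run Kruskal's algorithm on both graphs. The second run accepts the same edges as the first, except those that join two components both containing anchors. These exceptions are exactly the bottlenecks between anchors. Hence

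$$\varphi(J,F)-\psi(J,K,F)=\text{total cost of the distinct bottlenecks between anchors in }J-F.\tag{4.1}$$

The function $\psi$ is easier to maintain than $\varphi$, because the effect of an edge depends only on the anchors nearest to its ends.

**Lemma 4.1.** *Starting from an empty graph $J$, we can maintain a table $W$, indexed by sets of at most $d$ anchors, such that*

$$\psi(J,K,F)=\sum_{B\subseteq F}W[B]\qquad\text{for all }F\subseteq K\text{ with }|F|\le d.$$

*An edge update takes $\tilde O(d^3)$ amortized time, and making $v$ an anchor takes $\tilde O(d^3(1+\deg v))$. A lookup takes $\tilde O(d)$ time.*

*Proof.* We keep the nonzero entries in a balanced search tree.

Consider the insertion of $e=(a,b)$. If $a$ or $b$ is in $F$, then $\psi$ does not change. Otherwise, let $\beta$ be the bottleneck between $a$ and $b$ in the merged graph before the insertion. We set $\beta=-\infty$ if they coincide there, and $\beta=+\infty$ if they are disconnected. If $\beta$ is lighter than $e$, nothing changes. If it is heavier, $\psi$ changes by $cost(e)-cost(\beta)$, with the convention $cost(+\infty)=0$.

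A path from $a$ to $b$ either avoids the root or visits it, so

$$\beta=\min\{\beta_0,\ \max\{\rho_a,\rho_b\}\}.$$

Here $\rho_a$ and $\rho_b$ are the bottlenecks from $a$ and $b$ to the root. The term $\beta_0$ is their bottleneck in $J-K$ (or $+\infty$ if either is an anchor), and does not depend on $F$.

To find these values we maintain $\mathrm{MSF}(J-K)$. For each edge between a nonanchor $u$ and an anchor $x$, we use that edge to attach to $u$ a new leaf named $x$. For a nonanchor $a$, the value $\rho_a$ is the lightest bottleneck from $a$ to a leaf whose name is not in $F$.

Given a set of (name, bottleneck) pairs, form its *summary* by keeping the lightest pair for each name, and then the $d+1$ lightest of those, in sorted order. For every $F$ with $|F|\le d$, this preserves the lightest bottleneck among names outside $F$. The property survives taking unions, and replacing every bottleneck by its maximum with a fixed edge.

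We store the augmented forest in top trees. Each cluster keeps the heaviest edge between its boundary vertices and, for each boundary vertex, a summary of the bottlenecks to the named leaves of the cluster. This is computed from the children in $\tilde O(d)$ time. We thus obtain $\beta_0$ and summaries for $a$ and $b$ in $\tilde O(d)$ time. If $a$ is an anchor, its summary is the single pair $(a,-\infty)$, and likewise for $b$.

Let $i_a$ be the number of leading names in the summary of $a$ that belong to $F$, and define $i_b$ similarly. These two numbers determine the change in $\psi$. Let $P_i$ be the set of the first $i$ names in the summary of $a$. With brackets denoting indicators,

$$[\,i_a=i\,]=[\,P_i\subseteq F\,]-[\,P_{i+1}\subseteq F\,],$$

where the last term is omitted if the summary has length $i$. The same holds for $b$. Since $[P\subseteq F]\,[Q\subseteq F]=[P\cup Q\subseteq F]$, the change in $\psi$ is an explicit linear combination of $O(d^2)$ indicators $[B\subseteq F]$. We discard those with $|B|>d$ and add the other coefficients to $W$.

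To delete an edge, we remove it and subtract the combination that its insertion would add. To make $v$ an anchor, we delete its edges, add it to $K$, and insert them again in their original places in the order. The middle step preserves the formula, because $v$ is isolated and occurs in no index of $W$. □

**4.2 Queries.** Each level $\ell\ge1$ keeps two such tables, one for $(\hat H_{\ell-1},K_\ell)$ and one for $(\hat H_\ell,K_\ell)$. Both are rebuilt when a phase begins.

For a cost query, we run Steps 1–3 and choose a tower whose color does not occur in $F$. By Lemma 3.1, the right side of (4.1) is the same for $\hat H_{\ell-1}$ and $\hat H_\ell$, with $K_\ell$ as the anchors of both. Their values of $\varphi$ therefore differ by the same amount as their values of $\psi$. Summing over the levels,

$$\varphi(G,F)=\varphi(\hat H_L,F)+\sum_{\ell=1}^{L}\Big(\psi(\hat H_{\ell-1},K_\ell,F)-\psi(\hat H_\ell,K_\ell,F)\Big).\tag{4.2}$$

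We compute the first term from scratch and read the others from the tables. The argument uses only the order of the edges and the fact that each carries an additive value. Repeating it with all values equal to one, and the same order, gives the number of edges of $\mathrm{MSF}(G-F)$.

**Theorem 4.1.** *Starting from a graph with $n$ vertices and $m$ edges, any sequence of $t$ edge updates, bottleneck queries, and cost queries with at most $d$ failed vertices can be processed online in $\tilde O(d^6(n+m+t))$ expected time, plus $\tilde O(d2^{|F|})$ for each cost query $F$. All answers are correct.*

*Proof.* Correctness follows from (4.2) and Lemma 4.1. During a phase, a skeleton edge is inserted into a table at most three times: when it appears, and when each of its ends becomes an anchor. It is deleted at most as often. The tables thus take $\tilde O(d^3)$ time per skeleton edge and per anchor, which is within the bound of Theorem 3.1. Evaluating the sum in (4.2) takes $2^{|F|}$ lookups in each of $2L$ tables. □

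The exponential term is needed even for a fixed graph with unit costs. We recall the reason, following [11, 14]. Take two sets of $k$ Boolean vectors of dimension $d=c\log k$. Create a vertex for each coordinate, and a hub adjacent to all of them. For each vector of the first set, add a vertex adjacent to its nonzero coordinates. For a vector $w$ of the second set, let $F$ be its zero coordinates. Then $G-F$ is disconnected exactly when $w$ is orthogonal to a vector of the first set.

An amortized bound of $2^{o(d)}n^{1-\varepsilon}$ per operation, with $0<\varepsilon<1$, would thus detect orthogonal pairs in $k^{2-\varepsilon+o(1)}$ time for every constant $c$. This would refute the randomized Strong Exponential Time Hypothesis [19].

## 5 Local Search

We now return to the Steiner problem. Here $G$ is connected, costs are positive, and $T$ is a nonempty set of terminals.

**5.1 Steiner Vertices.** A solution is described by a set $V_S\supseteq T$ that induces a connected subgraph, and its cost is that of $\mathrm{MSF}(G[V_S])$. A *move* eliminates a set $F\subseteq V_S\setminus T$ and inserts a set $I\subseteq V\setminus V_S$. Let $\deg F$ and $\deg I$ denote their total degrees in $G$.

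We keep the edges of $G[V_S]$ in the structure of Theorem 4.1. To price a move, we insert the edges between $I$ and $V_S\cup I$, make a cost query for $F$, and delete those edges again. The move is feasible exactly when the forest has $|V_S|+|I|-|F|-1$ edges. To perform a move, we make the corresponding edge updates. No part of the solution is ever frozen, and we have:

**Theorem 5.1.** *After $\tilde O(d^6m)$ expected preprocessing, moves with $|F|\le d$ can be priced and performed in any order. In expected amortized time, pricing takes $\tilde O(d^6(1+\deg I)+d2^d)$ and performing takes $\tilde O(d^6(1+\deg F+\deg I))$.*

**5.2 Key Vertices.** Now let $C$ consist of the terminals and the vertices of degree at least three in a fixed solution. The *distance network* on $C$ is the complete graph whose edge costs are distances in $G$. We assume the solution costs the same as the MST of this network. Eliminating a set $F\subseteq C\setminus T$ of key vertices leads to the MST of the distance network on $C\setminus F$.

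For every vertex of $G$ we find its $d+1$ nearest members of $C$ (or all, if there are fewer), breaking ties by index. This takes $\tilde O(dm)$ time with a version of Dijkstra's algorithm in which each vertex accepts $d+1$ distinct sources. We then build a graph $J$ on $C$. For each edge $(u,w)$ of $G$, each $x$ listed at $u$, and each $y\ne x$ listed at $w$, we add an edge $(x,y)$ of cost

$$dist(x,u)+cost(u,w)+dist(w,y).$$

Among parallel edges we keep the cheapest. The graph $J$ has $O(d^2m)$ edges.

Mehlhorn [15] proved that, for any set of sources, the edges obtained in this way from nearest sources alone contain an MST of the distance network. When $|F|\le d$, the nearest member of $C\setminus F$ to any vertex is on its list. Moreover, no edge of $J$ costs less than the distance between its ends. Hence $\varphi(J,F)$ is the cost of the MST of the distance network on $C\setminus F$, and one cost query on $J$ prices the elimination of $F$.

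**5.3 Pairs.** The neighborhoods that eliminate up to two vertices can have quadratic size. To *evaluate* one is to find an improving move or prove that none exists. We price only the single vertices and the adjacent pairs, in $G[V_S]$ for Steiner vertices and in $J$ for key vertices.

**Theorem 5.2.** *For solutions as in Sections 5.1 and 5.2, the elimination of up to two Steiner vertices and the elimination of up to two key vertices can each be evaluated in $\tilde O(m)$ expected time.*

*Proof.* Let $Z$ be $G[V_S]$ or $J$, with $d=2$. We make $O(m)$ queries on a graph with $O(m)$ edges, so the time bound follows from Theorem 4.1.

Suppose $u$ and $v$ are not adjacent in $Z$, and $Z-\{u,v\}$ is connected. Each has a neighbor outside $\{u,v\}$, so $Z-u$ and $Z-v$ are connected as well. Let $\kappa_\theta(F)$ be the number of components of $Z-F$ when only edges of cost at most $\theta$ are kept. No edge is incident to both $u$ and $v$, so submodularity of the rank function of the graphic matroid gives

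$$\kappa_\theta(\{u,v\})+\kappa_\theta(\emptyset)\ge\kappa_\theta(\{u\})+\kappa_\theta(\{v\}).$$

Whenever $Z-F$ is connected, $\varphi(Z,F)=\int_0^\infty(\kappa_\theta(F)-1)\,d\theta$. Integrating the inequality shows that eliminating the pair changes the cost by at least the sum of the two individual changes. If the pair improves the solution, so does one of its members. □
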